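# Calling Off the Race for Early Arrival: A Folk Theorem for Approximate Equilibria of the Timing and Route Selection Game under a Hazard-Rate Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sequential timing and route selection game of Wang and Liu with $N$ agents, any number of routes, and heterogeneous travel costs. With two agents, a large territory difference forces a costly race. Suppose instead that consecutive territories differ by $O(1/N)$, that agents ignore gains of order $N^{-1/2}$, and that strength declines no faster than territory quality in relative terms. Then, at any fixed predation risk, there is an asymptotically efficient approximate subgame perfect equilibrium that also resists coalitions. All agents travel in flocks arbitrarily close to the optimal time, and the weakest flock arrives first. Under a stronger form of the condition we prove a folk theorem. Apart from the $O(\sqrt N)$ weakest agents, who are taken to travel separately, the equilibrium outcomes are those giving every agent an explicit security level, up to vanishing error. For smooth populations with a common marginal cost, this stronger condition is necessary and sufficient for security levels to be the limiting worst equilibrium payoffs across subgames.

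## I. Introduction

Migrants gain safety by traveling together, but compete for territories once they arrive. The competition is wasteful: arriving early is costly, and only changes who gets which territory. A basic question is when a population of self-interested individuals can avoid this race.

Kokko [1] modeled the competition as a sequential game and obtained a cascade in which the strongest arrive first. Wang, DuBay and Liu [2] added a predation risk shared within a flock, and Wang, Moharrami and Liu [3] relaxed the definition of a flock. Wang and Liu [4] introduced route selection and analyzed the two-agent game. There the agents cooperate when the territory difference is small compared with the benefit of flocking, and race otherwise. Harts, Kristensen and Kokko [5] found in semi-analytic and simulation models that predation can favor later, more synchronous arrival.

The race is an all-pay contest with ranked prizes. Large simultaneous contests are approximately assortative [6], and sequential contests with one prize are studied in [7]–[9]. It is known that small tolerances can sustain collusion in long repeated games [10], and that observed individuals need not be negligible in large games [11]. To our knowledge, no folk theorem is known for the present game. Each agent moves only once, so it must be punished by later, weaker agents, for whom early arrival is even more costly.

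In this paper, we characterize the approximate equilibria of the $N$-agent version of [4] under a hazard-rate condition on strengths and territories, apart from the actions of the last few movers (Theorem 1). Under a weaker form of the condition, one such equilibrium avoids the race, however large the total territory difference is relative to the risk (Theorem 2). We then show in what sense the conditions are sharp (Theorem 3). Our strategies have the form introduced by Abreu [12], in which each deviation starts a new punishment path. The new ingredient is the construction of these paths.

Section II gives the model and Section III the results. Section IV compares them with the two-agent game, and Section V concludes. Full proofs are in the Appendix.

## II. Game Model and Preliminaries

There are $N\ge2$ agents, with strengths $\beta_1\ge\dots\ge\beta_N>0$ and marginal travel costs $0\le c_1\le\dots\le c_N$. The routes have difficulties $1\le\delta_1<\dots<\delta_n$, and the territories have qualities $E_1>\dots>E_N$. Agent $i$ chooses an arrival time $t_i\in\mathbb R$ and a route $x_i$. A *flock* consists of all agents with the same time and route.

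### A. Assumptions

We keep the three assumptions of [4].

1. The $k$th agent to arrive, said to have *rank* $k$, obtains $E_k$.
2. Simultaneous arrivals are ranked by index, strongest first.
3. Agents commit in the order $1,\dots,N$, each observing all earlier choices.

### B. The utility function

If agent $i$ has rank $k$ and its flock has $m$ members, its utility is
$$E_k-\frac{(t_i-t_o)^2}{\beta_i}-c_i\delta_{x_i}-\frac{r}{m\delta_{x_i}},$$
where $t_o$ is the optimal time and $r\ge0$ is the nominal risk.

We describe a time $t$ by its *position* $s=(t_o-t)|t_o-t|$, so a larger position is further ahead. Put $a_i=1/\beta_i$. After adding constants to the utilities, we may assume $E_N=0$ and
$$u_i=E_k-a_i|s_i|-\varphi_i(x_i,m),\qquad \varphi_i(x,m)=c_i(\delta_x-\delta_1)+\frac{r}{m\delta_x}.$$
We call $a_i|s_i|$ the *timing cost*. Define
$$R=\max_i\min_x\varphi_i(x,1)\le \frac r{\delta_1},\qquad g=\max_k\,(E_k-E_{k+1}).$$
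Thus $R$ bounds the cost of traveling alone on one's best route.

Fix an integer $1\le\kappa\le N$, which will serve as a flock size, and let
$$\eta=\kappa g+\frac{r}{\kappa\delta_1}.$$
If $r$ is fixed and $g=O(1/N)$, then $\kappa=\lceil\sqrt N\rceil$ gives $\eta=O(N^{-1/2})$.

### C. The solution concept

A pure strategy profile is an *$\varepsilon$-subgame perfect equilibrium* ($\varepsilon$-SPE) if, after every history, the mover can gain at most $\varepsilon$ by changing its action. This is the notion studied in [13].

Some tolerance or limiting convention is needed even for two agents and one route. If $E_1-E_2>r/(2\delta_1)$ and agent 1 chooses $t_o$, then agent 2 wants to arrive just before $t_o$ and has no best response.

### D. Security levels and the hazard-rate condition

Let $h$ list the actions of agents $1,\dots,i-1$. Let $A_h(s)$ count those with position at least $s$, and let $m_h(s,x)$ count those who chose exactly $(s,x)$. For $\rho\in[0,\infty]$ put
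$$w_i^\rho(s,x\mid h)=E_{A_h(s)+N-i+1}-a_i|s|-\min\{\rho,\ \varphi_i(x,m_h(s,x)+1)\},$$
$$S_i^\rho(h)=\sup_{s,x}w_i^\rho(s,x\mid h).$$
The *security level* $S_i=S_i^\infty$ is the best that agent $i$ can do if every later agent overtakes it. The level $S_i^0$ ignores route and risk costs. Along a given action profile, these levels are evaluated at the history preceding the agent.

Choosing the best solo route, or position $0$, shows that
$$S_i^R=S_i\ge S_i^0-R,\qquad -\rho\le S_i^\rho\le S_i^0\le E_{N-i+1}.\tag{1}$$

For finite $\rho\ge0$, our hypothesis is
$$\mathrm H(\rho):\qquad \beta_i\,(E_{k+1}+\rho)\le\beta_{i+1}\,(E_k+\rho)\quad\text{for all }1\le i,k<N.$$
It says that one step in rank matters at least as much, proportionally, as one step in strength. Note that $\mathrm H(R)$ implies $\mathrm H(0)$.

## III. Equilibrium Analysis

### A. Punishments

**Proposition 1.** *In every $\varepsilon$-SPE and after every history, the mover $i$ obtains at least $S_i-\varepsilon\ge-R-\varepsilon$.*

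This holds because the action $(s,x)$ yields at least $w_i^\infty(s,x\mid h)$, whatever follows.

The main step is to show that a deviator can credibly be held to this level. The last few agents need separate treatment, since too few agents follow them to form an independent flock. Given $\rho$, define the *target* $\bar S_j$ to be $S_j^\rho$ for $j\le N-\kappa$, and $S_j^0$ for $j>N-\kappa$.

**Proposition 2.** *Assume $\mathrm H(\rho)$. After any history and any action of an agent $i\le N-\kappa$, there are actions for agents $i+1,\dots,N$ such that*
$$u_i\le\bar S_i+2\eta,\qquad u_j\ge\bar S_j-4\eta\quad\text{for all }j>i.$$

*Proof Sketch:* Divide the later agents into flocks of size $\kappa$. Just enough of these flocks overtake agent $i$, and they do so in reverse order of strength. By $\mathrm H(\rho)$, a weaker punisher's better rank pays for its higher timing cost. The punishers also advance far enough that the remaining flocks, except possibly the last, prefer to stay behind them.

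**Proposition 3.** *Assume $\mathrm H(\rho)$. In any subgame, an action profile with $u_j\ge\bar S_j-\gamma$ for all remaining agents is the outcome of a $(\max\{\gamma,4\eta\}+2\eta)$-SPE.*

*Proof Sketch:* Follow the profile, and answer each deviation with the path from Proposition 2.

### B. The equilibrium outcomes

Call an action profile *separated* if none of the last $\kappa$ agents shares a flock with one of the first $N-\kappa$.

**Theorem 1 (folk theorem).** *Assume $\mathrm H(R)$, and let $\gamma\ge0$.*

1. *The outcome of every $\gamma$-SPE satisfies $u_j\ge S_j-\gamma$ for all $j$.*
2. *Conversely, suppose a separated profile satisfies $u_j\ge S_j-\gamma$ for all $j\le N-\kappa$. Then there is a $(\gamma+6\eta)$-SPE in which agents $1,\dots,N-\kappa$ choose exactly the times and routes of that profile.*

The test involves no backward induction. To compute $S_j$, it suffices to examine $0$, the occupied positions, and the limits just ahead of them.

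**Theorem 2 (the race can be avoided).** *Assume $\mathrm H(0)$. For every $r\ge0$ there is a $6\eta$-SPE with the following properties.*

1. *All agents take route 1, in flocks of between $\kappa$ and $2\kappa-1$ members. Their arrival times can be taken arbitrarily close to $t_o$.*
2. *The flocks arrive in reverse order of strength.*
3. *The average utility is within $\eta$ of its maximum over all action profiles.*
4. *No coalition, of any size, has a joint deviation from the start of the game that improves every member's utility by more than $4\eta$.*

*Proof Sketch:* In the reversed order, agent $j$ obtains about $E_{N-j+1}$. By (1), this is at least its target after every possible history.

### C. Sharpness in large populations

We first show that, with very little tolerance and risk, strong agents keep an advantage over their security levels. Let
$$\Gamma_i=\min_{1\le k\le i}(E_k-E_{k+N-i}),\qquad Q_i=\frac1{\beta_i}\sum_{l=i}^{N-1}(\beta_l-\beta_{l+1})\Gamma_l .$$

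**Proposition 4.** *For arbitrary parameters, in every $\varepsilon$-SPE and after every history, the mover $i$ obtains at least*
$$S_i^0+Q_i-(N-i+1)(\varepsilon+R).$$

*Proof Sketch:* Agent $i$ goes just beyond the furthest position that any later agent would accept. Each step of the induction loses $\varepsilon+R$.

A *smooth population* is a sequence of games with $E_k=E(k/N)$ and $\beta_i=\beta(i/N)$, fixed routes, and a common marginal cost $c$. Here $E$ and $\beta$ are $C^1$ on $[0,1]$, $E$ is strictly decreasing with $E(1)=0$, and $\beta$ is positive and nonincreasing. We take $\kappa=\lceil\sqrt N\rceil$, and hold $r$ fixed unless stated otherwise. Integrating logarithmic derivatives shows that $\mathrm H(\rho)$ holds for every $N$ if
$$\mathrm H_\infty(\rho):\qquad \max_{0\le v\le1}\frac{-\beta'(v)}{\beta(v)}\ \le\ \inf_{0\le y<1}\frac{-E'(y)}{E(y)+\rho}.$$

We use two limiting notions, each requiring some sequence $\varepsilon_N\to0$.

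- *Security levels are attainable* if every subgame with first mover $i\le(1-\varepsilon_N)N$ has an $\varepsilon_N$-SPE in which $u_i\le S_i+\varepsilon_N$.
- *The race is avoidable* if there are $\varepsilon_N$-SPEs whose average timing cost tends to $0$.

**Theorem 3.** *Consider a smooth population.*

1. *Security levels are attainable if and only if $\mathrm H_\infty(R)$ holds.*
2. *Suppose $-\beta'/\beta$ is largest at $0$, as it is when $\beta$ is log-convex. Then the race is avoidable for every $r>0$ if and only if $\mathrm H_\infty(0)$ holds.*
3. *If $\beta$ is not constant, there is $\gamma>0$ such that, for all large $N$ and whenever $\varepsilon+r\le\gamma/N$, every $\varepsilon$-SPE has average timing cost at least $\gamma$.*

We highlight two consequences.

- For evenly spaced territories and geometrically declining strengths, the race is avoidable at every risk level exactly when $\beta(0)/\beta(1)\le e$.
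- For $r=0$, Theorem 2 with $\kappa=1$ needs tolerance only $6g=O(1/N)$. Part 3 shows that this order is optimal when strengths vary. We do not know whether the order $N^{-1/2}$ is optimal for fixed $r>0$.

## IV. Discussion

### A. Comparison with the two-agent game

Wang and Liu [4] distinguish competition, cooperation, and neutrality, the last meaning simultaneous arrival on different routes. The $N$-agent form of their competitive outcome is a cascade in the manner of [1], with positions
$$\hat s_i=\sum_{l=i}^{N-1}\beta_{l+1}(E_l-E_{l+1}).$$
Call a pattern *sustainable* if agents $1,\dots,N-\kappa$ follow it in $\varepsilon_N$-SPEs with $\varepsilon_N\to0$.

**Corollary 1.** *Consider a smooth population satisfying $\mathrm H_\infty(R)$.*

1. *(Competition.) The cascade in flocks is sustainable. Here consecutive blocks of between $\kappa$ and $2\kappa-1$ agents take route 1 at the position $\hat s_i$ of their first member.*
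2. *(Cooperation.) A single flock at $t_o$ on route 1 is sustainable if and only if $E(0)\le R$.*
3. *(Neutrality.) If $n\ge2$, $E(0)\le R$ and $c(\delta_2-\delta_1)\le r/\delta_1$, then arrival at $t_o$ is sustainable with the stronger half on route 2 and the weaker half on route 1.*

The three states can therefore coexist at the same parameters. Part 2 extends the observation of [4] that harder routes intensify competition. Adding a harder route can only lower $R$, so it can destroy the single flock although that flock never uses it. The equilibrium of Theorem 2 survives.

Neutrality is proposed in [4] for two agents with unequal marginal costs. There, however, agent 2 gains almost $E_1-E_2$ by advancing slightly, so that outcome is not an $\varepsilon$-SPE for $\varepsilon<E_1-E_2$. Part 3 shows that neutrality does arise in large populations, even with equal marginal costs.

### B. The significance of sequential decisions

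Theorem 2 holds even for $r=0$. It rests on observed commitments and a small tolerance.

For comparison, take a pure $\varepsilon$-Nash equilibrium of the simultaneous game. The agent ranked last has utility at most $0$, and could move just ahead of the agent ranked $k$. Hence the latter's position is at least $\beta_N(E_k-R-\varepsilon)$ whenever this quantity is positive. In a smooth population with $E(0)>R$, such equilibria cannot avoid the race.

### C. Interpretation in the context of bird migration

Early arrival by strong individuals is commonly attributed to competition for territories. When strengths vary gradually, our results show that this is one of many conventions consistent with nearly optimal behavior. A sequential model of a large population then needs a further selection principle to predict it.

We do not claim that birds use the punishments constructed here. Also, $\mathrm H(\rho)$ excludes a fixed jump in strength between age or sex classes when territories vary smoothly and $N$ is large.

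## V. Conclusion

Under a hazard-rate condition, the approximate equilibria of the $N$-agent timing and route selection game are described by explicit security levels, apart from the last few movers. They include a nearly efficient outcome that resists coalitions. Two questions are not settled here: the equilibrium set when the condition fails, and the limit in which the tolerance vanishes before the population grows.

## Appendix

We repeatedly maximize functions $f(s)-as$, where $a>0$ and $f$ is a bounded, nondecreasing, right-continuous step function. On a closed half-line $[s_0,\infty)$, such a function attains its maximum and has compact superlevel sets.

**Lemma 1.** *Assume $\mathrm H(\rho)$. If $s\ge0$ and $E_k-a_js\ge-\rho$, then for $0\le d<k$ with $j+d\le N$,*
$$E_{k-d}-a_{j+d}s\ge E_k-a_js.$$
*In particular, $(a_{j+d}-a_j)s\le dg$.*

*Proof.* For $d=1$,
$$(a_{j+1}-a_j)s=\Big(\frac{\beta_j}{\beta_{j+1}}-1\Big)a_js\le\Big(\frac{\beta_j}{\beta_{j+1}}-1\Big)(E_k+\rho)\le E_{k-1}-E_k.$$
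The hypothesis then holds for $(k-1,j+1)$, and we iterate. ∎

**Lemma 2.** *Assume $\mathrm H(\rho)$, and suppose $\kappa'$ agents remain, where $\kappa\le\kappa'<2\kappa$. They can take a common unused position on route 1 so that each member $j$ obtains at least $S_j^0-4\eta$.*

*Proof.* Let $f$ be the first of them, and let $D(s)$ count earlier agents with position greater than $s$. Let $\sigma$ maximize $E_{D(s)+\kappa'}-a_fs$ over $s\ge0$, with value $V\ge0$. They take position $\sigma+\theta$, where $0<\theta\le g/a_N$ and $(\sigma,\sigma+\theta]$ contains no occupied position.

By Lemma 1, agent $j=f+d$ obtains at least $V-dg-g-r/(\kappa\delta_1)$. Negative positions do not matter for $S_j^0$, so
$$S_j^0\le\max_{s\ge0}\,[E_{D(s)+\kappa'-d}-a_fs]\le V+dg.$$
Since $2d+1\le4\kappa$, the claim follows. ∎

### Proof of Proposition 2

Let $h$ be the history, $(s_i,x_i)$ the action, and $S=S_i^\rho(h)\ge-\rho$. Put $\sigma_0=\max\{s_i,0\}$.

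Write $N-i=L\kappa+\kappa'$ with $L\ge0$ and $\kappa\le\kappa'<2\kappa$. Divide the later agents into consecutive blocks $1,\dots,L$ of size $\kappa$, followed by a closing block of size $\kappa'$. The closing block acts as in Lemma 2, so its members satisfy the required inequality.

Let $\alpha_p=a_{i+(p-1)\kappa+1}$, so that $\alpha_1\le\dots\le\alpha_L$. For $s\ge0$ and $1\le t\le L$, set
$$D(s)=\#\{l\le i:s_l>s\},\qquad F(s,t)=E_{D(s)+t\kappa}.$$

We will assign block $p$ a nominal position $\sigma_p\ge0$. Its members take route 1 and position $\sigma_p+\theta_p$, where $0<\theta_1<\dots<\theta_L\le g/a_N$. The offsets are chosen so small that $\sigma_p+\theta_p$ lies below every nominal position, and every $s_l$ with $l\le i$, that exceeds $\sigma_p$. Thus each block is a flock of its own, and at equal nominal positions later blocks are ahead. In particular, nobody joins agent $i$.

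Define
$$G_p(s)=F\big(s,\ L-\#\{1\le q<p:\sigma_q\le s\}\big)-\alpha_ps .$$

**Step 1: the positions.** Let $b$ be the largest integer in $\{1,\dots,L\}$ with
$$F(\sigma_0,b)-\alpha_1\sigma_0\ge S,\tag{2}$$
and let $b=0$ if there is none. Blocks $1,\dots,b$ are the punishers.

If $b=L$, set $P_p=-1$ for all $p$. If $0<b<L$, let $s^*$ attain
$$\Lambda=\max_{s\ge0}\,[F(s,L)-\alpha_{b+1}s],$$
and for $p\le b$ put
$$P_p=\max\{s\ge0:\ F(s,b-p+1)-\alpha_{b+1}s\ge\Lambda\}.$$
The inequality in braces is strict at $s^*$. By right-continuity, $P_p>s^*$ and
$$F(s,b-p+1)-\alpha_{b+1}s\le\Lambda\quad\text{for }s\ge P_p,\text{ with equality at }P_p.\tag{3}$$

For $p=1,\dots,b$ in turn, put $\ell_p=\max\{\sigma_{p-1},P_p\}$ and let $\sigma_p$ attain
$$V_p=\max_{s\ge\ell_p}\,[F(s,b-p+1)-\alpha_ps].$$
Then $\sigma_0\le\sigma_1\le\dots\le\sigma_b$. For $p>b$, let $\sigma_p$ be the smallest maximizer of $G_p$ on $[0,\infty)$, and put $V_p=G_p(\sigma_p)$.

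**Step 2: blocks $b+1,\dots,L$ stay behind the punishers.** Suppose $0<b<L$. We show by induction that $\sigma_p<\sigma_1$ for $p>b$.

Take $s\ge\sigma_1$, and let $q\le b$ be largest with $\sigma_q\le s$. By the induction hypothesis, the second argument of $F$ in $G_p(s)$ is $L-q-(p-b-1)\ge b-q+1$. Since $s\ge P_q>s^*$, (3) gives
$$G_p(s)\le\Lambda-(\alpha_p-\alpha_{b+1})s\le\Lambda-(\alpha_p-\alpha_{b+1})s^*\le G_p(s^*).$$
As $s^*<\sigma_1$, the smallest maximizer lies below $\sigma_1$.

**Step 3: bounds on the targets.** Let $j$ belong to block $p$, and let $h_j$ be its history. For $s\ge0$,
$$A_{h_j}(s)\ge D(s)+\kappa\,\#\{1\le q<p:\sigma_q>s\},\qquad N-j+1\ge(L-p+1)\kappa,$$
where the second inequality uses $\kappa'\ge\kappa$. Hence $w_j^\rho(s,x\mid h_j)\le G_p(s)$. For $s<0$ the same reasoning gives the bound $G_p(0)$. Thus, for $p>b$, we have $S_j^\rho\le V_p$ and $V_p\ge G_p(0)\ge0$.

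Now let $p\le b$. If $\sigma_0>0$ and $s<\sigma_0$, then agents $i,\dots,j-1$ are all strictly ahead of $s$. The action $(s,x)$ therefore has the same worst-case rank and flock size for $j$ as it had for $i$, and costs $j$ at least as much. So $w_j^\rho(s,x\mid h_j)\le S$. It follows that $S_j^\rho\le\sup_{s\ge0}\hat G_p(s)$, where
$$\hat G_p(s)=\begin{cases}G_p(s),&s\ge\sigma_0,\\ \min\{S,G_p(s)\},&0\le s<\sigma_0.\end{cases}$$

**Step 4: $V_p\ge\hat G_p(s)$ for all $p\le b$ and $s\ge0$.** This statement implies $V_p\ge\hat G_p(0)\ge-\rho$. We prove it by induction on $p$.

If $s\ge\ell_p$, then $G_p(s)=F(s,L-p+1)-\alpha_ps\le V_p$, because $L\ge b$. For $s<\ell_p$ there are three cases.

*Case 1: $\ell_p=P_p$.* Then $b<L$. Let $q$ be the number of blocks before $p$ with nominal position at most $s$. We have
$$F(s,L-q)-\alpha_{b+1}s\le\Lambda.$$
For $q=0$ this is the definition of $\Lambda$. For $q\ge1$ it follows from (3), since $s\ge P_q$ and $L-q\ge b-q+1$. Using the equality in (3),
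$$G_p(s)\le\Lambda+(\alpha_{b+1}-\alpha_p)s\le\Lambda+(\alpha_{b+1}-\alpha_p)P_p\le V_p.$$

*Case 2: $p=1$ and $\ell_1=\sigma_0$.* By (2), $V_1\ge S\ge\hat G_1(s)$.

*Case 3: $p\ge2$ and $\ell_p=\sigma_{p-1}$.* Since $V_{p-1}\ge-\rho$, Lemma 1 with $d=\kappa$ gives
$$V_p\ge F(\sigma_{p-1},b-p+1)-\alpha_p\sigma_{p-1}\ge V_{p-1}.$$
For $s<\sigma_{p-1}$, the arguments of $F$ in $G_p(s)$ and $G_{p-1}(s)$ coincide. Hence $\hat G_p(s)\le\hat G_{p-1}(s)\le V_{p-1}\le V_p$.

**Step 5: utilities in blocks $1,\dots,L$.** For each block $p$ and member $j$, we now know that $V_p\ge S_j^\rho$ and $V_p\ge-\rho$. Write $V_p=E_k-\alpha_p\sigma_p$, where $k\ge\kappa$ is the index appearing in the definition of $V_p$.

Ignoring the closing block, every member has rank at most $k$. For $p\le b$ this follows from Step 2. For $p>b$, the index $k$ already counts all of blocks $p,\dots,L$.

The closing block costs a member at most $\kappa'g$. Replacing $\alpha_p$ by $a_j$ costs at most $(\kappa-1)g$, by Lemma 1. The offset costs at most $g$. Therefore
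$$u_j\ge V_p-3\kappa g-\frac r{\kappa\delta_1}\ge S_j^\rho-3\eta.$$
These agents have $j\le N-\kappa$, so $S_j^\rho$ is their target.

**Step 6: the utility of agent $i$.** Its rank is at least $A_h(s_i)+1+b\kappa$, and nobody joins it. If $b=L$, which includes the case $L=0$, then
$$u_i\le w_i^\rho(s_i,x_i\mid h)+\kappa'g\le S+2\eta.$$

If $b<L$, put $k=D(\sigma_0)+(b+1)\kappa+1\le N$. We claim that $E_k-a_i\sigma_0<S$. Otherwise, since $S\ge-\rho$, Lemma 1 with $d=1$ would give (2) for $b+1$. Agent $i$ has rank at least $k-\kappa$, so
$$u_i\le E_{k-\kappa}-a_i\sigma_0<S+\kappa g.\qquad∎$$

### Proof of Proposition 3

Agents follow the current plan, which is initially the given profile. If an agent $i\le N-\kappa$ departs from the current plan, the continuation from Proposition 2 becomes the current plan. If an agent $i>N-\kappa$ departs from it, the remaining agents play an $\eta$-SPE of their subgame. One exists by backward induction, because utilities are bounded above.

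An agent who follows the current plan obtains at least $\bar S_i-\max\{\gamma,4\eta\}$. A deviator $i\le N-\kappa$ obtains at most $\bar S_i+2\eta$. A deviator $i>N-\kappa$ has fewer than $\kappa$ successors, so it obtains at most $S_i^0+\kappa g\le\bar S_i+\eta$, whatever they do. Each agent moves once, so there are no other deviations to check. ∎

### Proof of Theorem 1

Part 1 is Proposition 1.

For part 2, replace the actions of the last $\kappa$ agents by those of Lemma 2. Earlier agents keep their security levels. They also keep their flocks, because the profile is separated, and each loses at most $\kappa g$ in territory. With $\rho=R$, every agent is now within $\max\{\gamma+\eta,4\eta\}$ of its target or above it, by (1). Proposition 3 gives the result. ∎

### Proof of Theorem 2

Divide all agents into consecutive blocks of between $\kappa$ and $2\kappa-1$ members. Give the blocks route 1 and strictly increasing positions in $(0,g/a_N]$, as small as desired. Agent $j$ has rank at most $N-j+2\kappa-1$, so
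$$u_j\ge E_{N-j+1}-2\eta\ge S_j^0-2\eta.$$
Proposition 3 with $\rho=0$ gives a $6\eta$-SPE with properties 1 and 2.

Every profile has total utility at most $\sum_kE_k$. Here each agent's costs are at most $g+r/(\kappa\delta_1)\le\eta$, which proves property 3.

Finally, consider a joint deviation that changes the outcome. Let $i$ be the last agent on the resulting path whose action differs from the one its equilibrium strategy prescribes. Then $i$ belongs to the coalition. By the proof of Proposition 3 and (1), it obtains at most $E_{N-i+1}+2\eta$. It therefore gains at most $4\eta$. ∎

### Proof of Proposition 4

Write $d_i=Q_i-(N-i+1)(\varepsilon+R)$. We use backward induction. The case $i=N$ follows from Proposition 1 and (1).

Let $i<N$, and let $D(s)$ count earlier agents with position greater than $s$. For $j\ge i$ put
$$M_j=\max_{s\ge0}\,[E_{D(s)+N-i+1}-a_js].$$
Then $M_i=S_i^0$, and $S_j^0\ge M_j$ in every continuation. By induction, each $j>i$ obtains at least $M_j+d_j$, whatever agent $i$ does.

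Let $s^*$ attain $M_i$. Let $\sigma$ be the largest $s\ge s^*$ such that
$$E_{D(s)+1}-a_js\ge M_j+d_j\quad\text{for some }j>i,\tag{4}$$
and let $\sigma=s^*$ if there is none. No later agent takes a position beyond $\sigma$. Agent $i$ can go just beyond $\sigma$ on its best solo route, so
$$u_i\ge Y-R-\varepsilon,\qquad\text{where }Y=E_{D(\sigma)+1}-a_i\sigma.$$

Note that $\Gamma_l$ is nonincreasing in $l$. If (4) has no solution, then $Y-M_i\ge\Gamma_i\ge Q_i$, and we are done.

Otherwise, take $j$ satisfying (4) at $\sigma$. Put $E^+=E_{D(\sigma)+1}$ and $E^-=E_{D(s^*)+N-i+1}$. Then $E^+-E^-\ge\Gamma_i$ and $M_j\ge E^--a_js^*$, so (4) gives
$$\sigma-s^*\le\beta_j(E^+-E^--d_j).$$
Consequently,
$$\begin{aligned}\beta_i(Y-M_i)&=\beta_i(E^+-E^-)-(\sigma-s^*)\\&\ge(\beta_i-\beta_j)\Gamma_i+\beta_jd_j\\&\ge\beta_iQ_i-\beta_i(N-i)(\varepsilon+R).\end{aligned}$$
Hence $u_i\ge M_i+d_i$. ∎

### Proof of Theorem 3

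**Part 1.** Assume $\mathrm H_\infty(R)$, and let $i\le N-\kappa$. Let agent $i$ choose an action with $w_i^\infty\ge S_i-\eta$, followed by the continuation of Proposition 2 with $\rho=R$. Then $S_i-\eta\le u_i\le S_i+2\eta$. By Proposition 3 this is the outcome of a $6\eta$-SPE, so we may take $\varepsilon_N=\max\{6\eta,\kappa/N\}$.

Conversely, suppose $\mathrm H_\infty(R)$ fails. By continuity, there are $v,y\in(0,1)$ with
$$-\beta'(v)/\beta(v)>-E'(y)/(E(y)+R).$$
Choose $\mu$ with $\max\{0,v+y-1\}<\mu<\min\{v,y\}$. For small $d>0$ we have $v+d<1$ and $y+d<\mu+1-v$, and we can choose $s$ with
$$\beta(v+d)\,(E(y)+R)<s<\beta(v)\,(E(y+d)+R).\tag{5}$$

Let $i=\lceil vN\rceil$, and fix $\bar s>\beta(0)(E(0)+R+1)$. Consider the history in which all earlier agents use route 1, with $\lfloor\mu N\rfloor$ at position $\bar s$, $\lceil\sqrt N\rceil$ at $s$, and the rest at $s-1/N$.

Positions up to $s-1/N$ have worst-case rank $N$, and only one action among them joins a flock. Positions in $(s-1/N,\bar s)$ have worst-case rank at least $\lfloor\mu N\rfloor+N-i+1$. Positions from $\bar s$ on yield less than $-R-1$. Hence
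$$S_i\le\max\{-R,\ E(\mu+1-v)-s/\beta(v)\}+o(1).\tag{6}$$

Take an $\varepsilon$-SPE with $\varepsilon$ small, and let agent $i$ deviate by joining the flock at $s$. By Proposition 1 and the left inequality of (5), any agent $j\ge(v+d)N$ who overtakes it has rank at most $yN$. Such an agent also stays behind $\bar s$. These agents and the group at $\bar s$ therefore number at most $yN$ together.

All other agents ahead of $i$ number at most $dN+o(N)$. Its risk is $o(1)$, so its equilibrium utility satisfies
$$u_i\ge E(y+d)-s/\beta(v)-\varepsilon-o(1).$$
By the right inequality of (5) and the choice of $d$, this exceeds (6) by a positive constant for small $\varepsilon$ and large $N$. Thus security levels are not attainable.

**An inequality for parts 2 and 3.** Suppose a profile has average timing cost $\tau$. At most $\sqrt\tau N$ agents have position greater than $\beta(0)\sqrt\tau$. Considering positions just beyond this value gives
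$$S_j^0\ge E_{N-j+1}-C\sqrt\tau,\qquad C=\max|E'|+\beta(0)/\beta(1).$$
Since $\sum_ju_j\le\sum_kE_k$,
$$\frac1N\sum_j(u_j-S_j^0)\le C\sqrt\tau.\tag{7}$$

**Part 2.** Sufficiency is Theorem 2. If $\mathrm H_\infty(0)$ fails, it fails at $v=0$. So there are $y\in(0,1)$, a small $d>0$, and $s$ with
$$\beta(d)E(y)<s<\beta(0)E(y+d).$$
Choose $\zeta\in(0,d)$ and $\nu>0$ such that $E(y+d)-s/\beta(\zeta)\ge E(1-\zeta)+\nu$.

Let $r$ and $\varepsilon$ be small. By Proposition 1, an agent $j\ge dN$ who follows an $\varepsilon$-SPE and goes beyond $s$ has rank at most $yN$. So an agent $i\le\zeta N$ who chooses position $s$ has rank at most $(y+d)N$. Since $S_i^0\le E(1-\zeta)$, we get $u_i-S_i^0\ge\nu-R-\varepsilon$.

Every other agent has $u_j-S_j^0\ge-R-\varepsilon$. By (7),
$$C\sqrt\tau\ge\zeta\nu-R-\varepsilon-o(1).$$
As $R\le r$, the race is not avoidable for sufficiently small $r$.

**Part 3.** Choose $0<v_1<v_2<1$ with $\beta(v_1)>\beta(v_2)$. For $i\le v_1N$,
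$$Q_i\ge\frac{\beta(v_1)-\beta(v_2)}{\beta(0)}\,\Gamma_{\lceil v_2N\rceil}.$$
Moreover, $\Gamma_{\lceil v_2N\rceil}$ tends to $\min_{0\le y\le v_2}[E(y)-E(y+1-v_2)]>0$. All $Q_i$ are nonnegative, so their average is at least some $\nu>0$ for large $N$. Proposition 4 and (7) give
$$C\sqrt\tau\ge\nu-N(\varepsilon+r).$$
Take $\gamma=\min\{\nu/2,\ \nu^2/(4C^2)\}$. ∎

### Proof of Corollary 1

For part 1, put $U_j=E_j-a_j\hat s_j\ge0$. For $k\le j$ we have $\hat s_k-\hat s_j\ge\beta_j(E_k-E_j)$, and so $E_k-a_j\hat s_k\le U_j$.

Consider an action of agent $j$. If it overtakes no earlier mover, its worst-case rank is $N$. Otherwise, let $k$ be the first agent it overtakes. Then its position exceeds $\hat s_k$ and its rank is at least $k$. In both cases $w_j^0\le U_j$, so $S_j^0\le U_j$. In the stated profile,
$$u_j\ge U_j-2\kappa g\,\beta_1/\beta_N-r/(\kappa\delta_1).$$
Proposition 3 with $\rho=0$ applies.

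For parts 2 and 3, let the last $\kappa$ agents arrive after $t_o$, so that the profile is separated. If all predecessors of $j$ arrive at $t_o$, with $m_x$ of them on route $x$, then
$$S_j=\max\{E_{N-j+1}-R,\ -\min_x\varphi_j(x,m_x+1)\}.$$

If $E(0)\le R$, then $S_j\le0$, while a member of the single flock obtains $E_j-o(1)$. Theorem 1 applies. Conversely, in any outcome with this single flock, agent $N-\kappa$ obtains at most $\kappa g=o(1)$ and has security level at least $E(0)-R-o(1)$. Proposition 1 completes part 2.

For part 3, put $\psi=c(\delta_2-\delta_1)$. The hypothesis $\psi\le r/\delta_1$ gives $\psi\le R$. An agent $j\le N/2$ sees nobody on route 1, so
$$S_j\le\max\{E_{N-j+1}-\psi,\ -\psi\}\le E_j-\psi=u_j+o(1).$$
An agent with $N/2<j\le N-\kappa$ has $S_j\le0\le u_j+o(1)$. Theorem 1 applies again. ∎
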